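# The best coefficient of log n in the likelihood ratio of smooth regression models with finite VC-dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Fukumizu and Hagiwara showed that the likelihood ratio test statistic (LRTS) of a regression model with finite VC-dimension is $O_p(\log n)$. This paper determines how far the bound can be lowered when the model is also smooth on a compact parameter set. Suppose the model has VC-dimension at most $d$ and $k$ parameters in a cube, and is Hölder smooth of order $r$ in the parameter, uniformly in the covariate. Under regularity conditions on the noise, which hold in Gaussian, logistic and Poisson regression, we prove that the LRTS is at most $\kappa\log n+O_p(\log\log n)$ for every design, where
$$\kappa=\rho+\rho^2+\cdots+\rho^d,\qquad \rho=\frac{k}{k+2r}.$$
We construct a single model, with i.i.d. uniform covariates, which attains this bound. We also find the best coefficient when the model is smooth in the covariate as well, and the best exponent for the upper tail of the LRTS.

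## 1 Introduction

The order of the likelihood ratio test statistic (LRTS) determines how large a critical value or a penalty must be to prevent overfitting. When the true parameter is not identifiable, the chi-square theory does not apply and the LRTS may diverge (Hartigan 1985). Compactness and smoothness often restore the order $O_p(1)$. Dacunha-Castelle and Gassiat (1999) and Liu and Shao (2003) obtain limit laws when the normalized scores form a Donsker class. Rynkiewicz (2013) verifies such a condition for perceptrons with bounded weights under a linear independence assumption, and Watanabe (2009) treats analytic models on compact sets.

In the opposite direction, Fukumizu and Hagiwara (2003) prove that, for a regression model of finite VC-dimension and a broad class of noise distributions, there are $T,a>0$ such that the LRTS exceeds $T\log n$ with probability at most $n^{-a}$. Neural networks show that the order $\log n$ is needed (Hagiwara et al. 2001, Fukumizu 2003). These lower bounds use unbounded weights, whose role is studied by Hagiwara and Fukumizu (2008). Recently, Chardon, Pathak and Zhivotovskiy (2026) found the worst-case order $k\log(en/k)$ for linear logistic regression with $k\ge3$ parameters, again with no bound on the parameter. It is therefore natural to ask what remains of the $\log n$ bound for a smooth model on a compact set.

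We answer this question by finding the best coefficient of $\log n$. Counting with the VC-dimension $d$ alone suggests the coefficient $d$. Taylor approximation of a $k$-parameter model of smoothness $r$ alone suggests $k/(2r)$. The answer is strictly smaller than both:
$$\kappa=\sum_{j=1}^d\Big(\frac{k}{k+2r}\Big)^j=\frac{k}{2r}\Big\{1-\Big(\frac{k}{k+2r}\Big)^d\Big\}.$$
For Lipschitz models with two parameters, for example, $\kappa=1/2,\ 3/4,\ 7/8,\dots$ for $d=1,2,3,\dots$. Since $\kappa>0$, no finite degree of smoothness removes the order $\log n$, even for VC-dimension one. To our knowledge, this interaction of smoothness and VC-dimension has not been determined before.

The extremal model fits the noise at $d$ different amplitudes at once, and the $j$-th amplitude contributes the $j$-th term of the sum. The upper bound must therefore treat $d$ amplitudes simultaneously, and we do this by a layered version of Sauer's lemma. Smoothness limits the number of patterns that the model can produce above each amplitude, while few sample points are needed to describe it below that amplitude.

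Several tools are borrowed. The layered lemma rests on the shifting method of Alon (1983) and Frankl (1983). Converting separated functions into distinct traces on a random sample goes back to Dudley (1978); see also Haussler (1995). Taylor approximation on small cubes as a source of the exponent $k/r$ is due to Yomdin (1987). The passage from local entropy to a likelihood bound is standard, as in Gassiat and van Handel (2013).

## 2 Main theorems

Let $p(y|u)$, $u\in\mathbb R$, be probability densities with respect to a $\sigma$-finite measure $\nu$, positive and continuous in $u$. Given covariates $\mathbf X_n=(X_1,\dots,X_n)$ in a space $\mathcal X$, the responses $Y_i$ are independent with densities $p(y|\varphi_0(X_i))$. The model is
$$\mathcal F=\{\varphi(\cdot,\theta)\mid\theta\in\Theta\},\qquad \Theta=[0,1]^k,$$
and the LRTS is $\sup_{f\in\mathcal F}L_n(f)$, where
$$L_n(f)=\sum_{i=1}^n\log\frac{p(Y_i|f(X_i))}{p(Y_i|\varphi_0(X_i))}.$$
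We write $\dim_{VC}\mathcal F$ for the VC-dimension of the subgraphs $\{(x,t)\mid t\le f(x)\}$, $f\in\mathcal F$.

Put $\ell_u=\log p(Y|u)$, let $E_u$ denote expectation under $p(y|u)$, and let
$$H(u_1,u_2)^2=\int\big(\sqrt{p(y|u_1)}-\sqrt{p(y|u_2)}\big)^2d\nu .$$

**Assumption (N).** For every $B>0$ there is $\Lambda\ge1$ such that the following hold for $u_0,u_1,u_2\in[-B,B]$ with $u_1\ne u_2$.

(N-I). $E_{u_0}\exp\{|\ell_{u_2}-\ell_{u_1}|/(\Lambda|u_2-u_1|)\}\le2$.

(N-II). $H(u_1,u_2)^2\ge(u_2-u_1)^2/\Lambda$.

For $r>0$, let $\underline r$ be the largest integer strictly less than $r$. The Hölder ball $\mathcal H^r(B)$ consists of the functions on a unit cube whose partial derivatives of orders $0,\dots,\underline r$ are bounded by $B$, and whose derivatives of order $\underline r$ are Hölder continuous with exponent $r-\underline r$ and constant $B$.

**Assumption (S).**

(S-I). $|\varphi_0|\le B$, and $\varphi(x,\cdot)\in\mathcal H^r(B)$ for all $x\in\mathcal X$.

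(S-II). $\mathcal X=[0,1]^{k'}$, and $\varphi_0$ and all $\varphi(\cdot,\theta)$ belong to $\mathcal H^{r'}(B)$.

The second condition is optional. Put
$$\rho=\frac k{k+2r},\qquad \rho'=\begin{cases}k'/(k'+2r')&\text{if (S-II) is assumed,}\\ 1&\text{otherwise,}\end{cases}$$
and define
$$\kappa_0=0,\qquad \kappa_j=\min\{\rho(1+\kappa_{j-1}),\ \kappa_{j-1}+\rho'\},\qquad \kappa=\kappa_d. \tag{1}$$
If $\rho'\ge\rho$, and in particular if (S-II) is not assumed, then $\kappa=\rho+\rho^2+\dots+\rho^d$.

**Theorem 1.** *Assume (N), (S-I), optionally (S-II), and $\dim_{VC}\mathcal F\le d$ with $d\ge1$. For every $T>0$ there is a constant $C$ such that*
$$\mathrm{Prob}\Big(\sup_{f\in\mathcal F}L_n(f)>t\ \Big|\ \mathbf X_n\Big)\le n^{\kappa}(\log n)^Ce^{-t}$$
*for all $n\ge8$, all $\mathbf X_n$, and $0\le t\le T\log n$. In particular, the LRTS is at most $\kappa\log n+O_p(\log\log n)$.*

**Theorem 2.** *Let $k,k',d$ be positive integers and $r,r'>0$. There is a model $\mathcal F$ which contains $\varphi_0=0$, satisfies (S-I) and (S-II) for some $B$, and has $\dim_{VC}\mathcal F\le d$, with the following properties. Let the $X_i$ be i.i.d. uniform on $[0,1]^{k'}$, and let the noise satisfy (N). Then, for some constant $C$,*
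$$\mathrm{Prob}\Big(\sup_{f\in\mathcal F}L_n(f)>\kappa\log n-C\log\log n\Big)\to1. \tag{2}$$
*For every $T\ge\kappa$ there is also a constant $C$ such that, for all large $n$,*
$$\mathrm{Prob}\Big(\sup_{f\in\mathcal F}L_n(f)>T\log n\Big)\ge n^{\kappa-T}(\log n)^{-C}. \tag{3}$$
*If $r=r'$, the function $\varphi$ is Hölder smooth of order $r$ jointly in $(x,\theta)$.*

The model in Theorem 2 depends neither on $n$ nor on the noise. Taking $k'=k$ and $r'=r$ gives $\rho'=\rho$, so Theorem 1 is also sharp when (S-II) is not assumed. We do not determine the coefficient of $\log\log n$.

Together, the theorems identify the constants in the inequality of Fukumizu and Hagiwara for this class of models. For $a>0$, the bound
$$\mathrm{Prob}\Big(\sup_{f\in\mathcal F}L_n(f)>T\log n\ \Big|\ \mathbf X_n\Big)\le n^{-a}$$
holds for every such model, every design and all large $n$ if $a<T-\kappa$. It fails for some model and design if $a>T-\kappa$.

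Likewise, a penalty $c\log n$ prevents $\mathcal F$ from being preferred to $\varphi_0$, with probability tending to one, whenever $c>\kappa$. For $c<\kappa$, the model of Theorem 2 is wrongly preferred with probability tending to one. Since $\kappa<k/(2r)$, the penalty $(k/2)\log n$ of Schwarz (1978) suffices when $r\ge1$, without any identifiability.

Assumption (N) holds for every nondegenerate exponential family $p(y|u)=\exp\{\eta(y)u+\tau(y)-\psi(u)\}$ with $\psi$ finite on $\mathbb R$. Indeed, $|\ell_{u_2}-\ell_{u_1}|\le(|\eta(Y)|+C)|u_2-u_1|$, and $\psi''$ is bounded away from zero on compact sets. It also holds for location families with a Lipschitz log density. There (N-I) is immediate, and (N-II) follows from Plancherel's theorem and Fatou's lemma. Laplace and Cauchy noise are therefore covered.

The recursion (1) has a simple interpretation. Choosing the best of $n^\gamma$ disjoint bumps gains $\gamma\log n$ in log likelihood, provided that the bumps have height about $n^{-(1-\gamma)/2}$. Smoothness in $x$ permits this when $\gamma\le\rho'$. Smoothness in $\theta$ leaves room for about $n^{(k/2r)(1-\gamma)}$ configurations at that height. These must include every combination of the new bump with the $n^{\kappa_{j-1}}$ earlier choices. Hence $\kappa_{j-1}+\gamma\le(k/2r)(1-\gamma)$, which is the first constraint in (1).

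## 3 Proof of the theorems

The letters $c,C,D$ denote positive constants which may change between occurrences. They never depend on $n$ or $\mathbf X_n$. The Euclidean norm is denoted by $\|\cdot\|$.

Put $\gamma_j=\kappa_j-\kappa_{j-1}=\min\{\rho-(1-\rho)\kappa_{j-1},\rho'\}$. By induction, $\kappa_j<\rho/(1-\rho)=k/(2r)$. It follows that
$$0<\gamma_d\le\dots\le\gamma_1\le\min\{\rho,\rho'\}.$$
Rearranging $\kappa_j\le\rho(1+\kappa_j-\gamma_j)$ gives
$$\kappa_j\le\frac k{2r}(1-\gamma_j),\quad\text{with equality if }\gamma_j<\rho'. \tag{4}$$

We begin with some consequences of Assumption (N). Let $K(u)=E_u[\ell_u-\ell_0]$.

**Lemma 3.** *Assume (N). There is $c_0>0$ such that the following hold for $u,u_0,u_1,u_2\in[-B,B]$, with $\Delta=\ell_{u_2}-\ell_{u_1}$ and $w=|u_2-u_1|$.*

*(a) $E_{u_0}|\Delta|^j\le Cw^j$ for $j=2,3$, and $E_{u_0}e^{z(\Delta-E_{u_0}\Delta)}\le e^{Cz^2w^2}$ if $|z|w\le c_0$.*

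*(b) $E_{u_0}\Delta\le C|u_1-u_0|\,w$.*

*(c) $E_{u_1}e^{(1-\eta)\Delta}\le e^{-\eta w^2/\Lambda}$ for $0<\eta\le1/2$.*

*(d) $cu^2\le K(u)\le Cu^2$ and $|K(u_2)-K(u_1)|\le C(|u_1|+|u_2|)w$. If $|u|\le c_0$, then $\mathrm{Var}_u(\ell_u-\ell_0)\ge cu^2$.*

*Proof.* Part (a) lists standard properties of a variable satisfying the sub-exponential bound (N-I); see Vershynin (2018, Section 2.7).

The inequality $|\sqrt x-\sqrt y|\le\frac12|\log(x/y)|\max(\sqrt x,\sqrt y)$ and (a) give $H(u_1,u_2)\le Cw$. By the Cauchy–Schwarz inequality, for any function $g(Y)$,
$$|E_ug-E_{u'}g|\le C|u-u'|\,(E_ug^2+E_{u'}g^2)^{1/2}. \tag{5}$$
Since $E_{u_1}\Delta\le0$, this proves (b).

For (c), write $p_j=p(\cdot|u_j)$ and integrate $p_2^{1-\eta}p_1^\eta\le(1-2\eta)p_2+2\eta\sqrt{p_1p_2}$. The right side has integral $1-\eta H(u_1,u_2)^2$, and (N-II) applies.

For (d), we have $K(u)\ge H(u,0)^2\ge u^2/\Lambda$, and (b) gives the upper bound. The Lipschitz estimate follows from (b), (5) and
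$$K(u_2)-K(u_1)=E_{u_2}[\ell_{u_2}-\ell_{u_1}]+(E_{u_2}-E_{u_1})[\ell_{u_1}-\ell_0].$$
Finally, with $\Delta=\ell_u-\ell_0$,
$$u^2/\Lambda\le E_u(1-e^{-\Delta/2})^2\le\tfrac14E_u\Delta^2+\tfrac14E_u|\Delta|^3e^{|\Delta|}.$$
For small $|u|$, the last term is at most $C|u|^3$ by (N-I), and $(E_u\Delta)^2\le Cu^4$. This gives the variance bound. □

The next lemma is the layered version of Sauer's lemma. For a family $\mathcal C$ of sets, write $\mathcal C|_W=\{A\cap W\mid A\in\mathcal C\}$.

**Lemma 4.** *Let $\mathcal C$ be a family of subsets of a finite set $Z$, with VC-dimension at most $d$. For any sets $\emptyset=Z_0\subset Z_1\subset\dots\subset Z_d\subset Z$,*
$$|\mathcal C|\le\sum_{l=0}^d\big|\mathcal C|_{Z_l}\big|\prod_{j=l+1}^d\big(1+|Z\setminus Z_j|\big).$$

*Proof.* By the shifting theorem of Alon (1983) and Frankl (1983), there is a family $\mathcal D$, closed under taking subsets, such that $|\mathcal D|=|\mathcal C|$ and $|\mathcal D|_W|\le|\mathcal C|_W|$ for every $W\subset Z$. Each member of $\mathcal D$ is shattered by $\mathcal D$, hence by $\mathcal C$, and so has at most $d$ elements.

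Order $Z$ so that every $Z_j$ is an initial segment. For $\{z_1<\dots<z_q\}\in\mathcal D$, let $l$ be the largest index with $z_l\in Z_l$, and put $l=0$ if there is none. Then $\{z_1,\dots,z_l\}$ belongs to $\mathcal D|_{Z_l}$. For each $j>l$, the element $z_j$ is either absent or lies in $Z\setminus Z_j$. Counting these choices proves the lemma. □

Now fix $\mathbf X_n$, and define
$$V=\big\{(\varphi(X_i,\theta)-\varphi_0(X_i))_{i=1}^n\mid\theta\in\Theta\big\},\qquad V(R)=\{v\in V\mid\|v\|\le R\}.$$
For $a>0$, let $U_a=\{w+w'\mid\|w\|\le1,\ \|w'\|_\infty\le a\}$. This is the unit ball of a norm on $\mathbb R^n$.

**Lemma 5.** *Let $R\ge1$ and $a,\varepsilon\in(0,1]$.*

*(a) Under (S-I), the set $V(R)$ can be partitioned into at most $Ca^{-k/r}(R/\varepsilon)^D$ parts, so that $v-v'\in\varepsilon U_a$ whenever $v,v'$ lie in the same part.*

*(b) Under (S-II), if $V(R)$ is nonempty, then $\sum_i\sup_{v\in V(R)}v_i^2\le CR^2n^{\rho'}$.*

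*Proof.* (a) Cut $\Theta$ into at most $C(\varepsilon a)^{-k/r}$ cubes, on each of which the Taylor polynomial of $\varphi(x,\cdot)$ of degree $\underline r$ has error at most $\varepsilon a/4$ for all $x$. A vector arising from a given cube has the form $v=\tilde v+e$, where $\|e\|_\infty\le\varepsilon a/4$ and $\tilde v$ lies in a fixed linear space. This space is spanned by the Taylor coefficients and $(\varphi_0(X_i))_i$, so its dimension is at most a constant $D_0$.

If $\|v\|\le R$, then $\tilde v\in RU_a$. A ball of radius $R$ in a normed space of dimension at most $D_0$ is covered by $(1+8R/\varepsilon)^{D_0}$ balls of radius $\varepsilon/4$. Classify $v$ by its cube and by a ball containing $\tilde v$. Within one class, both $\tilde v-\tilde v'$ and $e-e'$ belong to $(\varepsilon/2)U_a$.

(b) Cut $\mathcal X$ into at most $Cn^{\rho'}$ cubes of side at most $n^{-\rho'/k'}$. Taylor approximation in $x$ on these cubes has error at most $Cn^{-(1-\rho')/2}$. Divide the design points in each cube into groups of size at most $\lceil n^{1-\rho'}\rceil$, using at most $Cn^{\rho'}$ groups in total.

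On a group $I$, write $v=\tilde v+e$, where $\tilde v$ lies in the space of polynomials of degree at most $\underline{r'}$ restricted to $I$, and $\|e\|_\infty\le Cn^{-(1-\rho')/2}$. Then $\|e\|\le C$ and $\|\tilde v\|\le R+C$. If $\Pi$ is the orthogonal projection onto this space, then $\tilde v_i^2\le\Pi_{ii}\|\tilde v\|^2$, and $\sum_{i\in I}\Pi_{ii}$ is bounded by a constant. Each group therefore contributes at most $CR^2$. □

These lemmas give the packing bound on which Theorem 1 rests.

**Lemma 6.** *Under the assumptions of Theorem 1, let $R\ge1$ and $0<\delta\le1$. If the points of $W\subset V(R)$ are at mutual distance at least $\delta$, then*
$$|W|\le Cn^\kappa(R\delta^{-1}\log n)^D.$$

*Proof.* The map from $\theta$ to $v$ is Hölder continuous with exponent $\min(r,1)$ and constant $C\sqrt n$. Hence $W$ is finite, and $\log|W|\le C\delta^{-1}\log n$.

*(i) Representation by sets.* Associate with $v$ the set
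$$S(v)=\{(i,t)\mid 0<t\le v_i\ \text{ or }\ v_i<t<0\}.$$
On $\{t\ne0\}$, this is the symmetric difference of $\{t\le v_i\}$ and the fixed set $\{t<0\}$. The sets $S(v)$ therefore have VC-dimension at most $d$.

Let $\mu$ have density $2|t|$ on each line $\{i\}\times\mathbb R$. Then
$$\mu(S(v)\triangle S(v'))=\sum_i\big|v_i|v_i|-v_i'|v_i'|\big|\ge\tfrac12\|v-v'\|^2. \tag{6}$$
Put $\Omega=\bigcup_{v\in W}S(v)$ and $a_j=n^{-(1-\gamma_j)/2}$, and define
$$\Omega_j=\begin{cases}\{(i,t)\in\Omega\mid |t|>a_j\}&\text{if }\gamma_j<\rho',\\ \emptyset&\text{if }\gamma_j=\rho'.\end{cases}$$
These sets increase with $j$, and
$$\mu(\Omega\setminus\Omega_j)\le CR^2n^{\gamma_j}. \tag{7}$$
In the first case, the measure is at most $2na_j^2=2n^{\gamma_j}$. The second case occurs only under (S-II), and then Lemma 5(b) applies.

*(ii) Approximation above each amplitude.* Let $\lambda=C_1\delta^{-3}\log n\ge1$, with $C_1$ so large that $|W|^2e^{-\lambda\delta^2/2}\le1/8$. Put $\varepsilon=1/(56d\lambda R^2)$.

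For each $j$ with $\gamma_j<\rho'$, partition $W$ by Lemma 5(a) with $a=a_j$. Choose one representative in each part, and let $\pi_jv$ be the representative of $v$. By the equality in (4), the number of representatives is at most
$$Cn^{\kappa_j}(R/\varepsilon)^D. \tag{8}$$

Let $v'=\pi_jv$ and $\bar v_i=\max(|v_i|,|v_i'|)$. There is a vector $w$ with $\|w\|\le\varepsilon$ such that $|v_i-v_i'|\le|w_i|+\varepsilon a_j$ for all $i$. Only coordinates with $\bar v_i>a_j$ contribute to the symmetric difference inside $\Omega_j$. Since $\|\bar v\|^2\le2R^2$,
$$\mu\big((S(v)\triangle S(v'))\cap\Omega_j\big)\le\sum_i2\bar v_i(|w_i|+\varepsilon\bar v_i)\le7\varepsilon R^2=\frac1{8d\lambda}. \tag{9}$$

*(iii) Random sampling.* Let $Z$ be a Poisson process on $\Omega$ with intensity $\lambda\mu$, and put $Z_j=Z\cap\Omega_j$. Call $v$ *good* if $S(v)\cap Z_j=S(\pi_jv)\cap Z_j$ for all $j$ with $\gamma_j<\rho'$. Consider three events.

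- The sets $S(v)\cap Z$, $v\in W$, are distinct. By (6) and the choice of $\lambda$, this fails with probability at most $1/8$.
- At least half of $W$ is good. By (9), each $v$ fails to be good with probability at most $1/8$. By Markov's inequality, this event fails with probability at most $1/4$.
- For every $j$, we have $|Z\setminus Z_j|\le8d\lambda\mu(\Omega\setminus\Omega_j)$. By Markov's inequality, this fails with probability at most $1/8$.

Fix a realization in all three events, and apply Lemma 4 to $\mathcal C=\{S(v)\cap Z\mid v\text{ is good}\}$. The number of traces on $Z_l$ is at most $Cn^{\kappa_l}(R/\varepsilon)^D$. This follows from (8), and is trivial if $Z_l$ is empty. Using (7), we obtain
$$\frac{|W|}2\le C(R/\varepsilon)^D\sum_{l=0}^dn^{\kappa_l}\prod_{j=l+1}^d\big(C\lambda R^2n^{\gamma_j}\big).$$
Every term has the same power of $n$, since $\kappa_l+\gamma_{l+1}+\dots+\gamma_d=\kappa$. Substituting $\lambda$ and $\varepsilon$ completes the proof. □

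*Proof of Theorem 1.* All probabilities are conditional on $\mathbf X_n$. Regard $L_n$ as a continuous function $L(v)$ of $v\in V$, and put $\bar L=L-EL$.

For $R=1,2,\dots$, let
$$V_R=\{v\in V\mid R-1\le\|v\|<R\},\qquad \delta_R=\frac1{R\log n}.$$
We ignore empty shells. For $l\ge0$, take a maximal $2^{-l}\delta_R$-separated subset $W_{R,l}$ of $V_R$. By Lemma 6,
$$|W_{R,l}|\le Cn^\kappa(2^lR^2\log^2n)^D. \tag{10}$$

For $l\ge1$, assign to each $w\in W_{R,l}$ a parent $w^-\in W_{R,l-1}$ within distance $\varepsilon_l=2^{1-l}\delta_R$, and define
$$G_{R,l}=\max_{w\in W_{R,l}}\big(\bar L(w)-\bar L(w^-)\big)_+,\qquad G_R=\sum_{l\ge1}G_{R,l}.$$
Each $w\in\bigcup_lW_{R,l}$ has an ancestor $w_0\in W_{R,0}$ within distance $2\delta_R$. Lemma 3(b) gives
$$EL(w)-EL(w_0)\le C\|w_0\|\,\|w-w_0\|\le C_2 .$$
Since these points are dense in $V_R$,
$$\sup_{V_R}L\le\max_{W_{R,0}}L+G_R+C_2.$$
With $z=2(T+1)/c_0$, the probability in the theorem is at most
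$$\sum_R\sum_{v\in W_{R,0}}\mathrm{Prob}\big(L(v)>t-z-C_2\big)+\sum_R\mathrm{Prob}(G_R>z)=:P^I+P^{II}.$$

*(i) Bound of $P^I$.* Apply Markov's inequality and Lemma 3(c) with $\eta=1/\log n\le1/2$. Since $\eta t\le T$,
$$\mathrm{Prob}\big(L(v)>t-z-C_2\big)\le C\exp\Big\{-t-\frac{\|v\|^2}{\Lambda\log n}\Big\}.$$
By (10),
$$P^I\le Cn^\kappa e^{-t}\sum_{R\ge1}(R\log n)^{2D}e^{-(R-1)^2/(\Lambda\log n)}\le Cn^\kappa(\log n)^{3D+1}e^{-t}.$$

*(ii) Bound of $P^{II}$.* Independence and Lemma 3(a) give $E\exp(c_0G_{R,l}/\varepsilon_l)\le C|W_{R,l}|$. We have
$$\frac{c_0G_R}{2\delta_R}=\sum_{l\ge1}2^{-l}\,\frac{c_0G_{R,l}}{\varepsilon_l}.$$
Hölder's inequality with weights $2^{-l}$ and (10) therefore yield
$$E\exp\Big(\frac{c_0G_R}{2\delta_R}\Big)\le\prod_{l\ge1}(C|W_{R,l}|)^{2^{-l}}\le Cn^\kappa(R\log n)^{2D}.$$
Consequently,
$$P^{II}\le Cn^\kappa\sum_{R\ge1}(R\log n)^{2D}n^{-(T+1)R}\le Cn^{\kappa-T}(\log n)^{2D}.$$
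Since $n^{-T}\le e^{-t}$ and $\log n\ge2$, the stated inequality follows. The last assertion is obtained by taking $T=\kappa+1$ and $t=\kappa\log n+(C+1)\log\log n$. □

*Proof of Theorem 2.* The model is a sum of blocks indexed by $m=1,2,\dots$. Block $m$ serves the sample sizes $2^m\le n<2^{m+1}$, and has $d$ levels.

For a cube $Q$, let $Q^\circ$ be the concentric cube of half the side. Let $\chi_Q$ be obtained by translating and rescaling a fixed $C^\infty$ function, so that $0\le\chi_Q\le1$, $\chi_Q=1$ on $Q^\circ$, and $\chi_Q$ is supported in the interior of $Q$.

*(i) Construction.* Put $s_m=1/(2dm^2)$. Since $\sum_mds_m<1$, we can choose disjoint cubes $\mathcal X_{m,j}\subset[0,1]^{k'}$, $1\le j\le d$, and disjoint cubes $\Theta_m\subset\Theta$, all of side $s_m$.

Fix $m$, which we partly suppress in the notation, and let $b=2k+3$. Divide $\mathcal X_{m,j}$ into $N_j=e_j^{k'}$ equal *covariate cells* of side $w_j$, where
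$$e_j=\big\lceil m^{-b}2^{m\gamma_j/k'}\big\rceil,\qquad w_j=s_m/e_j.$$
Define the height $A_j>0$ by
$$2^mw_j^{k'}A_j^2=m^2. \tag{11}$$
A *label* of level $j$ is a pair $(Q,g)$, where $Q$ is one of these cells and $g\in\{1,\dots,m^3\}$.

The *parameter cells* are defined recursively. The only cell of level $0$ is $\Theta_m$. For each cell $\Gamma$ of level $j-1$, divide $\Gamma^\circ$ into $f_j^k$ equal cubes, where $f_j=\lceil(m^3N_j)^{1/k}\rceil$. Keep $m^3N_j$ of them as cells of level $j$, and assign the labels of level $j$ to them bijectively. Their side is $h_j=h_{j-1}/(2f_j)$, with $h_0=s_m$.

Writing $(Q(\Gamma),g(\Gamma))$ for the label of $\Gamma$, define
$$\varphi(x,\theta)=\sum_{m\ge1}\sum_{j=1}^d\ \sum_{\substack{\Gamma\text{ of block }m\\ \text{and level }j}}\frac{g(\Gamma)}{m^3}\,A_j\,\chi_\Gamma(\theta)\,\chi_{Q(\Gamma)}(x). \tag{12}$$
At most $d$ terms are nonzero for any $\theta$. All terms vanish on the boundary of $\Theta$, so $0\in\mathcal F$.

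Any labels $(Q_1,g_1),\dots,(Q_d,g_d)$ of block $m$ determine a nested sequence of parameter cells. At the center of the last cell,
$$\varphi(\cdot,\theta)=\sum_{j=1}^dg_jm^{-3}A_j\chi_{Q_j}. \tag{13}$$

*(ii) Smoothness and VC-dimension.* With constants independent of $m$, we have $N_j\asymp m^{-bk'}2^{m\gamma_j}$, and
$$\begin{aligned}
w_j&\asymp m^{b-2}2^{-m\gamma_j/k'}\ge2^{-m\gamma_j/k'},\\
h_j&\asymp m^{-2+j(bk'-3)/k}\,2^{-m\kappa_j/k}\ge2^{-m\kappa_j/k},\\
A_j&\asymp m^{1-(b-2)k'/2}\,2^{-m(1-\gamma_j)/2}\le2^{-m(1-\gamma_j)/2}.
\end{aligned}$$
By (4), $r\kappa_j/k\le(1-\gamma_j)/2$. The inequality $\gamma_j\le\rho'$ is equivalent to $r'\gamma_j/k'\le(1-\gamma_j)/2$. Hence
$$A_j\le C\min\{h_j^r,\ w_j^{r'}\}. \tag{14}$$

A bump of side $h\le1$ and height at most $Ch^r$ has derivatives of order $i$ bounded by $Ch^{r-i}$, for $i\le\underline r+1$. Its derivatives of order $\underline r$ therefore change between $z$ and $z'$ by at most
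$$C\min\{h^{r-\underline r},\ h^{r-\underline r-1}\|z-z'\|\}\le C\|z-z'\|^{r-\underline r}.$$

For fixed $j$, the terms of (12) have disjoint supports in $\theta$. Their sum thus converges uniformly together with its $\theta$-derivatives up to order $\underline r$. At most two terms enter a difference between two points, so the sum has a bounded Hölder norm. Summing over $j$ proves (S-I). For fixed $\theta$, there are at most $d$ bumps in $x$, and (14) proves (S-II). If $r=r'$, the same argument in the variable $(x,\theta)$, with $h=\min(h_j,w_j)$, gives joint smoothness.

Next, put $\mathcal X_j=\bigcup_m\mathcal X_{m,j}$. Every function in $\mathcal F$ vanishes outside $\bigcup_j\mathcal X_j$. On each $\mathcal X_j$, it is a nonnegative multiple of a single $\chi_Q$.

Suppose that $d+1$ points $(x_i,t_i)$ are shattered. Then all $t_i$ are positive, and two of the points, say $x_1$ and $x_2$, lie in the same $\mathcal X_j$. Some subgraph contains both points, so $\chi_Q(x_1),\chi_Q(x_2)>0$ for one cell $Q$. We may assume $t_1/\chi_Q(x_1)\le t_2/\chi_Q(x_2)$. Every subgraph containing the second point then contains the first, which is a contradiction. Thus $\dim_{VC}\mathcal F\le d$.

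*(iii) Lower bound for one cell.* Let $2^m\le n<2^{m+1}$. The expected number of design points in a cell of level $j$ is $\mu_j=nw_j^{k'}\ge cn^{1-\rho}$. By (11), $m^2\le\mu_jA_j^2\le2m^2$.

There are at most $Cn$ covariate cells in block $m$. By Chernoff's inequality, with probability tending to one, every such cell $Q$ contains at most $2\mu_j$ design points, and $Q^\circ$ contains at least $2^{-k'-1}\mu_j$. Condition on a design with this property.

Fix $T\ge\kappa$, a cell $Q$ of level $j$, and a number $\tau$ with $1\le\tau\le(T+1)\log n$. Put
$$K_Q(z)=\sum_iK\big(zA_j\chi_Q(X_i)\big),\qquad0\le z\le1.$$
Lemma 3(d) gives
$$K_Q(0)=0,\qquad K_Q(1)\ge cm^2,\qquad|K_Q(z)-K_Q(z')|\le Cm^2|z-z'|.$$
For large $n$, there is therefore $g\in\{1,\dots,m^3\}$, depending on the design but not on the responses, such that $\bar K:=K_Q(g/m^3)$ lies in $[\tau,\tau+1]$.

Let $f=gm^{-3}A_j\chi_Q$, and let $\mathrm{Prob}_f$ be the conditional law of the responses with regression function $f$. Under this law, $L_n(f)$ is a sum of independent variables and has mean $\bar K$. Since $A_j\to0$, Lemma 3(a) and (d) show that its variance satisfies
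$$\sigma^2\asymp\sum_if(X_i)^2\asymp\tau,$$
and that the sum of the third absolute central moments is at most $CA_j\sigma^2$.

By the Berry–Esseen inequality (Petrov 1995, Chapter 5), the distribution function of $(L_n(f)-\bar K)/\sigma$ is uniformly within $CA_j/\sigma$ of the standard normal one. Hence, for large $n$,
$$\mathrm{Prob}_f\big(\bar K<L_n(f)\le\bar K+1\big)\ge c/\sqrt\tau.$$
The density of the true law with respect to $\mathrm{Prob}_f$ is $e^{-L_n(f)}$. It follows that
$$\mathrm{Prob}\big(L_n(f)>\tau\mid\mathbf X_n\big)\ge ce^{-\tau}/\sqrt\tau. \tag{15}$$

*(iv) Combination of the levels.* Let $M_j$ be the maximum of $L_n(gm^{-3}A_j\chi_Q)$ over the labels of level $j$ in block $m$. Different covariate cells involve disjoint sets of responses. Thus $M_1,\dots,M_d$ are conditionally independent, and (13) gives
$$\sup_{f\in\mathcal F}L_n(f)\ge M_1+\dots+M_d.$$
By (15) and $N_j\ge cn^{\gamma_j}(\log n)^{-bk'}$,
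$$\mathrm{Prob}(M_j>\tau\mid\mathbf X_n)\ge1-\exp\big\{-cn^{\gamma_j}(\log n)^{-bk'-1/2}e^{-\tau}\big\}. \tag{16}$$

Take $\tau_j=\gamma_j\log n-(bk'+1)\log\log n$. At $\tau=\tau_j$, the right side of (16) is $1-\exp(-c\sqrt{\log n})$, which tends to one. Since $\sum_j\gamma_j=\kappa$, this proves (2).

To prove (3), keep $\tau_1,\dots,\tau_{d-1}$, and use at the last level
$$\tau=T\log n-\sum_{j<d}\tau_j=(T-\kappa_{d-1})\log n+O(\log\log n).$$
For large $n$, this value lies in the range permitted in (iii). By (16), the conditional probability of $M_d>\tau$ is at least $n^{\kappa-T}(\log n)^{-C}$. The events $M_j>\tau_j$, $j<d$, are conditionally independent of it and have probability tending to one. Averaging over the design and increasing $C$ gives (3). □

## References

Alon, N. (1983). On the density of sets of vectors. *Discrete Mathematics 46*, 199–202.

Chardon, H., R. Pathak, and N. Zhivotovskiy (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.

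Dacunha-Castelle, D. and E. Gassiat (1999). Testing the order of a model using locally conic parametrization: population mixtures and stationary ARMA processes. *The Annals of Statistics 27*, 1178–1209.

Dudley, R. M. (1978). Central limit theorems for empirical measures. *The Annals of Probability 6*, 899–929.

Frankl, P. (1983). On the trace of finite sets. *Journal of Combinatorial Theory, Series A 34*, 41–45.

Fukumizu, K. (2003). Likelihood ratio of unidentifiable models and multilayer neural networks. *The Annals of Statistics 31*, 833–851.

Fukumizu, K. and K. Hagiwara (2003). A general upper bound of likelihood ratio for regression. Manuscript, July 4, 2003.

Gassiat, E. and R. van Handel (2013). Consistent order estimation and minimal penalties. *IEEE Transactions on Information Theory 59*, 1115–1128.

Hagiwara, K. and K. Fukumizu (2008). Relation between weight size and degree of over-fitting in neural network regression. *Neural Networks 21*, 48–58.

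Hagiwara, K., T. Hayasaka, N. Toda, S. Usui, and K. Kuno (2001). Upper bound of the expected training error of neural network regression for a Gaussian noise sequence. *Neural Networks 14*, 1419–1429.

Hartigan, J. A. (1985). A failure of likelihood asymptotics for normal mixtures. In *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer*, pp. 807–810.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A 69*, 217–232.

Liu, X. and Y. Shao (2003). Asymptotics for likelihood ratio tests under loss of identifiability. *The Annals of Statistics 31*, 807–832.

Petrov, V. V. (1995). *Limit Theorems of Probability Theory*. Oxford University Press.

Rynkiewicz, J. (2013). Asymptotics for regression models under loss of identifiability. arXiv:1309.3912.

Schwarz, G. (1978). Estimating the dimension of a model. *The Annals of Statistics 6*, 461–464.

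Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.

Yomdin, Y. (1987). Volume growth and entropy. *Israel Journal of Mathematics 57*, 285–300.
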